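# A SHORT CONVERGENCE PROOF FOR ENKHBAT'S METHOD OF CONVEX MAXIMIZATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Enkhbat's method for maximizing a nonsmooth strongly convex function over a compact set is known to reach the global maximum in the limit, provided that its subproblems are solved exactly and it does not start at the unconstrained minimizer. We prove this theorem in a few lines from the intermediate value theorem and the subgradient inequality. The proof applies to every finite convex function on $\mathbb{R}^n$ for which the subproblems have solutions. Under the same assumptions, the objective values converge superlinearly unless the method terminates.

**Keywords and phrases.** Convex maximization, global optimization, level set, subgradient, maximizing sequence.

2020 Mathematics Subject Classification. Primary 90C26; Secondary 65K05, 90C25.

**1. Introduction.** In [1], Enkhbat turned Strekalovsky's global optimality condition [6] into an algorithm for maximizing a differentiable convex function, and in [2] he extended it to nonsmooth functions. The main result of the latter paper [2, Theorem 4.2] states that, for a strongly convex objective and a compact feasible set, the iterates form a maximizing sequence. Convergence results for related methods appear in [3, 8, 9, 10].

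The proof in [2] projects a global maximizer onto each sublevel set, applies a multiplier rule to the projection, and excludes two degenerate cases. It also needs two auxiliary theorems: the optimality condition itself, and a uniform lower bound on the norms of subgradients, derived from strong convexity.

Our proof needs none of these. Place the origin at a point where the objective $f$ is below its starting value, and normalize $f(0)=0$. If $x^*$ is a global maximizer, the level set of the iterate $x^k$ meets the segment $[0,x^*]$ at a point $t_kx^*$. We show that

$$\frac{f(x^k)}{f(x^{k+1})}\le t_k\le 1. \tag{1.1}$$

The left side tends to $1$, so $t_k\to1$, and the theorem follows.

The idea of cutting a level set with such a segment is not ours. We recall it from Strekalovsky's sufficiency proofs for global optimality conditions; see [7] for such conditions and [8, 9] for their use with minimizing sequences. This attribution is from memory, and we have compared proofs in detail only with [2]. The simplification offered here is to apply the idea to a single step of the algorithm, which gives (1.1) directly. No optimality condition for points or sequences has to be proved first.

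Section 2 describes the method, and Section 3 contains the whole convergence proof. Sections 4 and 5 give two consequences: a rate of convergence and the application to optimal control.

**2. Description of the method.** Let $f:\mathbb{R}^n\to\mathbb{R}$ be convex and let $D\subset\mathbb{R}^n$ be nonempty and compact. The problem is

$$f(x)\to\max,\quad x\in D. \tag{2.1}$$

We use two basic facts [5, Corollary 10.1.1 and Theorem 23.4]: $f$ is continuous, and at every point $y$ the subdifferential

$$\partial f(y)=\{v\in\mathbb{R}^n \mid f(x)\ge f(y)+\langle v,x-y\rangle \text{ for all } x\in\mathbb{R}^n\} \tag{2.2}$$

is nonempty. Fix a solution $x^*$ of (2.1), put $f^*=f(x^*)$, and define

$$\Theta(x)=\sup\{\langle v,u-y\rangle \mid f(y)=f(x),\ v\in\partial f(y),\ u\in D\}. \tag{2.3}$$

The following is Algorithm 4.1 of [2], with its three nested maximizations written as one.

**ALGORITHM 2.1**

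**STEP 1.** Take a point $x^0\in D$ that does not minimize $f$ over $\mathbb{R}^n$, and put $k=0$.

**STEP 2.** Find a triple $(y,v,u)=(y_k,v^k,x^{k+1})$ that attains the supremum (2.3) for $x=x^k$.

**STEP 3.** Return $x^k$ if $\Theta(x^k)\le0$. If not, increase $k$ by one and repeat from Step 2.

**NOTE.** In [2], $f$ is strongly convex, and then Step 2 always has a solution. Indeed, the level sets of $f$ are compact. The pairs $(y,v)$ in (2.3) form a closed set by (2.2), and a bounded one because $\|v\|\le\max_{\|e\|\le 1}f(y+e)-f(y)$. Thus (2.3) is the supremum of a continuous function over a nonempty compact set. The set $D$ is also required in [2] to be "simple", meaning that it is compact and linear functions are easy to maximize over it. Only compactness matters for convergence.

**3. Convergence of the method.** The next theorem contains [2, Theorem 4.2].

**THEOREM 3.1.** *Let $f:\mathbb{R}^n\to\mathbb{R}$ be convex, let $D$ be nonempty and compact, and suppose that Step 2 has a solution at each iteration, as it does when $f$ is strongly convex. If Algorithm 2.1 terminates, it returns a solution of (2.1). Otherwise*

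$$\lim_{k\to\infty}f(x^k)=f^*, \tag{3.1}$$

*and every limit point of $\{x^k\}$ solves (2.1).*

**PROOF.** By Step 1, there is a point $a$ with $f(a)<f(x^0)$. The algorithm is unaffected by moving the origin or adding a constant to $f$, so we may assume that $a=0$ and $f(0)=0$. Write $c_k=f(x^k)$. The subgradient inequality at $y_k$ gives

$$c_{k+1}\ge f(y_k)+\langle v^k,x^{k+1}-y_k\rangle=c_k+\Theta(x^k). \tag{3.2}$$

Hence $0<c_0<c_1<\dots\le f^*$ for as long as the algorithm continues.

Since $f(0)<c_k\le f(x^*)$, the intermediate value theorem gives $t_k\in(0,1]$ with $f(t_kx^*)=c_k$. Put $y=t_kx^*$ and take any $v\in\partial f(y)$. The subgradient inequality gives $\langle v,y\rangle\ge f(y)-f(0)=c_k$. The triple $(y,v,x^*)$ is admissible in (2.3), so

$$\Theta(x^k)\ge\langle v,x^*-y\rangle=\Big(\frac1{t_k}-1\Big)\langle v,y\rangle\ge\Big(\frac1{t_k}-1\Big)c_k. \tag{3.3}$$

If the algorithm terminates at $x^k$, then (3.3) forces $t_k=1$, and so $c_k=f^*$.

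Otherwise (3.2) and (3.3) give $c_k/c_{k+1}\le t_k\le1$ for all $k$. The sequence $\{c_k\}$ has a finite positive limit, so $t_k\to1$ and $c_k=f(t_kx^*)\to f^*$. Since $D$ is closed and $f$ is continuous, every limit point of $\{x^k\}$ lies in $D$ and has value $f^*$. $\square$

**4. Rate of convergence.** The same segment also controls the error at each step.

**THEOREM 4.1.** *Under the assumptions of Theorem 3.1, suppose that Algorithm 2.1 does not terminate. Then there are numbers $q<1$ and $q_k\in[0,q]$ such that $q_k\to0$ and*

$$f^*-f(x^{k+1})\le q_k\big(f^*-f(x^k)\big),\quad k=0,1,2,\dots. \tag{4.1}$$

**PROOF.** Keep the normalization and notation of the preceding proof. Let $p$ be the left derivative of the convex function $g(t)=f(tx^*)$, $t\in\mathbb{R}$. It is finite, nondecreasing, and left-continuous [5, Theorem 24.1]. For the vector $v$ in (3.3), the number $\langle v,x^*\rangle$ is a subgradient of $g$ at $t_k$. Therefore

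$$\langle v,x^*\rangle\ge p(t_k)\ge\frac{g(t_k)-g(0)}{t_k}\ge c_0>0. \tag{4.2}$$

Combining (3.2), the first inequality in (3.3), and (4.2), we get $c_{k+1}-c_k\ge(1-t_k)p(t_k)$. Convexity of $g$ gives $f^*-c_k\le(1-t_k)p(1)$. Thus

$$c_{k+1}-c_k\ge\frac{p(t_k)}{p(1)}\,(f^*-c_k). \tag{4.3}$$

This is (4.1) with $q_k=1-p(t_k)/p(1)$. By (4.2) and monotonicity of $p$, we may take $q=1-c_0/p(1)$. Finally, $q_k\to0$ because $t_k\to1$ from the left. $\square$

**5. Application to optimal control.** The control problem treated in [2] is

$$J(u)=\varphi(x(T;u))\to\max,\qquad \dot x=A(t)x+B(t)u+C(t),\quad u(t)\in U, \tag{5.1}$$

on a bounded time interval with endpoint $T$ and with a prescribed initial state. Here $A$, $B$, $C$ are piecewise continuous, $U$ is nonempty and compact, the controls are measurable, and $\varphi$ is differentiable and strongly convex. The set $\tilde D$ of terminal states $x(T;u)$ of such a linear system is compact (see [4] and [2, Section 5]).

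Algorithm 5.2 of [2] is Algorithm 2.1 with $f=\varphi$, $D=\tilde D$, and $x^k=x(T;u^k)$. It uses the maximum principle only to maximize linear functions over $\tilde D$. Since $J(u^k)=\varphi(x^k)$, Theorem 3.1 gives the following form of [2, Theorem 5.3].

**COROLLARY 5.1.** *Under the above assumptions, suppose that $x(T;u^0)$ is not the minimizer of $\varphi$ over $\mathbb{R}^n$. Then Algorithm 5.2 of [2] either terminates at a globally optimal control or generates controls with $J(u^k)\to\max_u J(u)$.*

**NOTE.** The condition on $u^0$ is the one in Step 1. It is not repeated in [2, Algorithm 5.2], but it cannot be omitted. In test problem (6.1) of [2], the control $u^0=0$ gives $\Theta(x^0)=0$. The algorithm then stops with value $0$, whereas the maximum is $41$.

**6. Conclusions.** For Enkhbat's method on a compact set, with exactly solved subproblems and a starting point that does not minimize the objective over $\mathbb{R}^n$, we have shown the following.

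(1) Convergence to the global maximum follows from the inequality (1.1), whose proof uses the intermediate value theorem once and the subgradient inequality twice.

(2) Strong convexity serves only to guarantee that the subproblems have solutions.

(3) Either the method terminates at a solution, or the objective values converge superlinearly.
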